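# The price of a fixed number of conjugate gradient iterations in ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hucker, Reiß and Stark bound the prediction risk of conjugate gradients (CG), stopped at a data-dependent time, by a constant multiple of $1+\overline C_\lambda$ times the risk of gradient flow. Here $\overline C_\lambda$ depends only on the penalty and the spectrum of the design. We determine how much of this comparison survives when the number of iterations is non-random, but otherwise chosen optimally. Under Rademacher errors it fails almost completely: there are designs with $\overline C_\lambda\le 3$ on which gradient flow and ridge regression have risk $O(\log^2 n/n)$, while every fixed CG iterate has risk bounded away from zero. Under Gaussian errors, the worst ratio of the CG and gradient flow oracle risks over all problems with $\overline C_\lambda\le K$ is of exact order $K^{4/3}(\log K)^{-2/3}$. Against ridge regression a factor of order $K$ suffices, and its exponent cannot be lowered. The upper bounds hold for every design, signal and penalty, and are attained at integer iterations.

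## 1 Introduction

Stopped early, the conjugate gradient (CG) method is a regularised regression estimator, known in statistics as partial least squares (PLS). Its general risk bounds rely on data-dependent stopping. This is so in the work of Nemirovskii [12] on deterministic noise, of Blanchard and Krämer [3] on kernel regression, and of Hucker and Reiß [9] on white noise. For deterministic noise there is a reason: Eicke, Louis and Plato [7] showed that CG is too unstable to be regularised by an a priori choice of the iteration number. A PLS estimator, however, is usually specified by its number of components. We ask what fixing this number costs under random noise.

We work conditionally on a design $X\in\mathbb R^{n\times p}$, in the model
$$y=X\beta_0+\varepsilon,\qquad \mathbb E[\varepsilon]=0,\qquad \operatorname{Cov}(\varepsilon)=\sigma^2I_n .$$
CG and gradient flow (GF) are started at zero and applied to the ridge regression (RR) criterion $\frac1{2n}\|y-X\beta\|^2+\frac\lambda2\|\beta\|^2$, where $\lambda\ge0$.

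Hucker, Reiß and Stark [10, Section 3.3] compare the in-sample prediction risks $\mathcal R$ along the two paths. For each GF time $t$ beyond an initial phase, they construct a random index $\tau_t$ with
$$\mathcal R(\hat\beta^{\rm CG}_{\tau_t})\le 25.9\,(1+\overline C_\lambda)\,\mathcal R(\hat\beta^{\rm GF}_t).\tag{1.1}$$
The spectral constant $\overline C_\lambda$ is recalled in (2.4). As a corollary, they state for the oracle risks that
$$\inf_{t\ge0}\mathcal R(\hat\beta^{\rm CG}_{t})\le 25.9\,(1+\overline C_\lambda)\,\mathcal O^{\rm GF}\le 43.7\,(1+\overline C_\lambda)\,\mathcal O^{\rm RR}.\tag{1.2}$$
Their proof gives (1.2) if the infimum includes data-dependent indices, or is taken inside the expectation. Nothing below affects that reading, or (1.1). As printed, however, the infimum runs over non-random $t$. We denote this infimum by $\mathcal O^{\rm CG}$. We show that (1.2) is false for it, and we find what replaces it.

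* **Rademacher errors.** The ratios $\mathcal O^{\rm CG}/\mathcal O^{\rm GF}$ and $\mathcal O^{\rm CG}/\mathcal O^{\rm RR}$ can be as large as a constant times $n/\log^2n$, with $\overline C_\lambda\le3$ and bounded signal-to-noise ratio (Theorem 4.1). No function of $\overline C_\lambda$ can therefore repair (1.2) under the assumptions of [10].
* **Gaussian errors.** As $K\to\infty$ (Theorems 3.7 and 4.3),
$$\sup_{\overline C_\lambda\le K}\frac{\mathcal O^{\rm CG}}{\mathcal O^{\rm GF}}\asymp\frac{K^{4/3}}{(\log K)^{2/3}},\qquad K^{1-o(1)}\le\sup_{\overline C_\lambda\le K}\frac{\mathcal O^{\rm CG}}{\mathcal O^{\rm RR}}\lesssim K .$$
* **Rare events.** Under Gaussian errors, a fixed iterate does satisfy (1.1) in probability, up to a constant (Proposition 3.5).

The lower bounds quantify the instability found in [7]. If one spectral coefficient of the data happens to be small, CG saves an iteration and spends it on fitting noise. The upper bounds require a dimension-free estimate of how often this happens. We obtain it from an argument of reliability theory [2, 4].

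Instance-wise risk comparisons are well developed for linear methods; see Ali, Kolter and Tibshirani [1], Wu et al. [13] and Kim et al. [11]. For PLS with a fixed number of components, Cook and Forzani [6] give asymptotic results. Castelli, Gannaz and Marteau [5] give high-probability bounds that depend on the conditioning of the Krylov basis and require enough signal in each Krylov direction. We know of no earlier oracle inequality in expectation for a fixed CG iterate that covers all designs and signals.

Section 2 introduces the estimators. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 concludes.

## 2 Estimators and oracle risks

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide numerical constants. Put $\widehat\Sigma=\frac1nX^\top X\neq0$ and $\widehat\Sigma_\lambda=\widehat\Sigma+\lambda I_p$. We work on the range of $\widehat\Sigma$, which contains all estimators and, without loss of generality, $\beta_0$. The non-zero eigenvalues of $\widehat\Sigma$ are $s_1\ge\dots\ge s_r$, of which $\tilde p$ are distinct. We write $z_i=s_i+\lambda$.

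Let $y_\lambda=\frac1n\widehat\Sigma_\lambda^{-1/2}X^\top y$ and $\beta_\lambda=\widehat\Sigma_\lambda^{-1}\widehat\Sigma\beta_0$. In an eigenbasis, $y_\lambda$ has the coordinates
$$Y_i=\mu_i+\xi_i,\qquad v_i:=\mathbb E[\xi_i^2]=\frac{\sigma^2}{n}\frac{s_i}{z_i},\qquad i=1,\dots,r,\tag{2.1}$$
where $\mu$ represents $\widehat\Sigma_\lambda^{1/2}\beta_\lambda$. Note that $v_1=\max_iv_i$. Under *Gaussian errors*, meaning $\varepsilon\sim N(0,\sigma^2I_n)$, the $\xi_i$ are independent and normal. As in [10], we assume that $Y$ has a non-zero component in each eigenspace. This holds almost surely under Gaussian errors.

For a function $R$ we write $RY=(R(z_i)Y_i)_i$. For an index set $I$ we write $\|w\|_I^2=\sum_{i\in I}w_i^2$.

All three estimators have the form $\widehat\Sigma_\lambda^{-1/2}(I_p-R(\widehat\Sigma_\lambda))y_\lambda$.

* For $\hat\beta^{\rm GF}_t$, the filter is $R(x)=e^{-tx}$.
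* For the ridge estimator $\hat\beta^{\rm RR}_{\lambda+1/t}$, it is $R(x)=(1+tx)^{-1}$.
* For $\hat\beta^{\rm CG}_k$, $k=0,\dots,\tilde p$, it is the minimiser $R_k$ of $\|PY\|$ over polynomials $P$ of degree at most $k$ with $P(0)=1$. Between integers, $R_t$ is defined by linear interpolation.

We use the following properties for $1\le k\le\tilde p$; see [8, Chapter 2] and [9, Section 4].

* **(P1)** $R_k(x)=\prod_{j\le k}(1-x/x_j)$ with $z_r\le x_1<\dots<x_k\le z_1$. The zeros of $R_{k-1}$ and $R_k$ interlace, so $0\le|R_k'(0)|-|R_{k-1}'(0)|\le1/z_r$.
* **(P2)** $\langle R_kY,PY\rangle=0$ whenever $\deg P\le k$ and $P(0)=0$.
* **(P3)** $\|R_kY\|^2\le\sum_i\exp(-|R_k'(0)|z_i)Y_i^2$. This is Nemirovskii's inequality [12], in the form given by [9, Proposition 4.6 and Lemma 4.7].

Properties (P2) and (P3) are trivially true for $k=0$.

Following [10], we fix a target $\gamma=\beta_{\lambda'}$ with $\lambda'\in[0,\lambda]$. This includes $\beta_0$ and $\beta_\lambda$. The loss and the risk are
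$$\ell(\hat\beta)=\|\widehat\Sigma_\lambda^{1/2}(\hat\beta-\gamma)\|^2=\|\xi-RY-\nu\|^2,\qquad \mathcal R(\hat\beta)=\mathbb E[\ell(\hat\beta)],\tag{2.2}$$
where $\nu_i=\mu_i(\lambda-\lambda')/(s_i+\lambda')$. The oracle risks in (1.2) are
$$\mathcal O^{\rm CG}=\inf_{t\in[0,\tilde p]}\mathcal R(\hat\beta^{\rm CG}_t),\quad \mathcal O^{\rm GF}=\inf_{t\ge 1/(2z_1)}\mathcal R(\hat\beta^{\rm GF}_t),\quad \mathcal O^{\rm RR}=\inf_{t\ge 1/(2z_1)}\mathcal R(\hat\beta^{\rm RR}_{\lambda+1/t}).\tag{2.3}$$
In all three, the best $t$ may depend on $X$, $\beta_0$ and $\sigma$, but not on $\varepsilon$. Finally, with $\max\emptyset=0$, the constant of [10] is
$$\overline C_\lambda=\max_{2\le i\le r:\ s_i<s_{i-1}}\ \frac{\sum_{j\ge i}s_j}{z_i\sum_{j<i}s_j/z_j+z_{i-1}^{-1}\sum_{j\ge i}z_js_j}.\tag{2.4}$$

## 3 Error analysis

### 3.1 Error of the linear methods

For $q\in\{1,2\}$ and $c\ge0$, put $N_q(c)=\sum_iv_i(cz_i\wedge1)^q$. The first lemma collects computations from [10].

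**Lemma 3.1.** *(a) For $\kappa\ge1+\overline C_\lambda$ we have*
$$N_1(c)\le\kappa N_2(c)\quad\text{for all }c\ge1/z_1.\tag{3.1}$$
*(b) Let $R$ be the GF or RR filter at time $t$, and let $G$ be nine times the corresponding risk. Then $\|R\mu\|^2$, $\sum_ie^{-2tz_i}\mu_i^2$, $\|\nu\|^2$ and $N_2(2t)$ are all at most $G$.*

*Proof.* (a) If $cz_r\ge1$, then $N_1(c)=N_2(c)$. Otherwise $z_i<1/c\le z_{i-1}$ for some $i\ge2$, and
$$N_1(c)-N_2(c)\le\frac{c\sigma^2}{n}\sum_{j\ge i}s_j,\qquad N_2(c)=\frac{c\sigma^2}{n}\Big(\frac1c\sum_{j<i}\frac{s_j}{z_j}+c\sum_{j\ge i}z_js_j\Big).$$
The ratio of these two quantities is bounded by (2.4).

(b) The risk equals $\|R\mu+\nu\|^2+\sum_iv_i(1-R(z_i))^2$. Now use $\mu_i\nu_i\ge0$, $R(x)\ge e^{-tx}$ and $1-R(x)\ge tx/(1+tx)\ge\frac13(2tx\wedge1)$. ∎

### 3.2 Error of a fixed conjugate gradient iterate

Multiplying all $z_i$ by a constant, with $\mu$ and $\xi$ fixed, does not change $R_kY$. We may therefore normalise any spectral threshold to one. Split the indices into a *head* and a *tail*,
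$$H=\{i:z_i\ge1\},\qquad T=\{i:z_i<1\}.$$
Let $Q_j$ be the CG polynomials computed from the head coordinates alone, for $j$ up to the number $\tilde p_H$ of distinct head eigenvalues. Put
$$f_j=\|Q_jY\|_H^2,\qquad \Theta_h=\sum_{i\in H}e^{-hz_i}Y_i^2,\qquad M(c)=\sum_{i\in T}(cz_i\wedge1)Y_i^2 .$$
The $f_j$ decrease and vanish exactly at $j=\tilde p_H$. For $1\le k\le\tilde p_H$, with $x_1<\dots<x_k$ the zeros of $R=R_k$, write
$$a=|R'(0)|=\sum_{j\ge1}\frac1{x_j},\qquad b=\sum_{j\ge2}\frac1{x_j},\qquad \alpha=|Q_k'(0)| .$$

The next lemma holds for every realisation of the noise. It shows that $R_k$ can fit much of the tail only if the head was almost completely fitted one step earlier.

**Lemma 3.2.** *Let $1\le k\le\tilde p_H$.*

*(a) We have $2\|(R-Q_k)Y\|_H^2+\|(1-R)Y\|_T^2\le4M(a)$ and*
$$\|\xi-RY\|^2\le2\|\xi\|_H^2+2f_k+2\|\mu\|_T^2+8M(a).$$

*(b) If $a\ge2\alpha$, then $a^2f_{k-1}\le8M(a)$. If $b\ge4\alpha$, then $a^2b^2f_{k-1}\le32M(a)$.*

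*(c) If $c>1$ and $2b\le c\le a$, then $a^2\sum_{z_i\le1/c}z_i^2Y_i^2\le64M(a)$.*

*(d) For $h\ge0$ we have $\alpha\le h+1+\log_+(\Theta_h/f_{k-1})$.*

*Proof.* (a) The zeros of $Q_k$ are at least one, so $0\le Q_k\le1$ on $[0,1]$. By (P2) for the head and the minimality of $R$,
$$f_k+\|(R-Q_k)Y\|_H^2+\|RY\|_T^2=\|RY\|^2\le\|Q_kY\|^2\le f_k+\|Y\|_T^2 .\tag{3.2}$$
For all $x\ge0$ we have
$$(1-R(x))^2\le2(R(x)^2-1)+4(ax\wedge1).$$
For $ax\ge1$, this is $(1-R)^2\le2+2R^2$. For $ax<1$, (P1) gives $F:=1-R(x)\in[0,ax]$, and then $2(R(x)^2-1)=2F^2-4F\ge F^2-4ax$. Summing the inequality against $Y_i^2$ over $T$ and inserting (3.2) proves the first claim.

For the second claim, use
$$\|\xi-RY\|_H^2\le2\|\xi\|_H^2+2f_k+2\|(R-Q_k)Y\|_H^2,$$
and write $\xi-RY=(1-R)Y-\mu$ on $T$.

(b) A polynomial $P$ of degree at most $j$ can be written as $P=P(0)Q_j+x\tilde P$ with $\deg\tilde P\le j-1$. By (P2), and since $z_i\ge1$ on $H$,
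$$\|PY\|_H^2\ge P(0)^2f_j+\|\tilde PY\|_H^2 .$$
Iterating yields $R=Q_k+\sum_{j=1}^k\omega_jx^jQ_{k-j}$ with
$$f_{k-1}\sum_{j=1}^k\omega_j^2\le\sum_{j=1}^k\omega_j^2f_{k-j}\le\|(R-Q_k)Y\|_H^2\le2M(a).$$
Comparing linear coefficients gives $\omega_1=\alpha-a$, which proves the first claim.

Now let $b\ge4\alpha$, so that $k\ge2$ and $a\ge\alpha$. The quadratic coefficient of $R$ is
$$\tfrac12\Big(a^2-\sum_jx_j^{-2}\Big)\ge\tfrac12(a^2-a/x_1)=\tfrac12ab,$$
while that of $Q_k$ is at most $\alpha^2/2$. Since $|Q_{k-1}'(0)|\le\alpha$, we obtain
$$\omega_2\ge \tfrac12ab-\tfrac12\alpha^2-(a-\alpha)\alpha\ge\tfrac12ab-a\alpha\ge\tfrac14ab .$$

(c) Write $R=(1-x/x_1)\tilde R$. For $0\le x\le1/c$ we have $bx\le\frac12$, so $\tilde R(x)\in[\frac12,1]$. Hence
$$1-R(x)\ge \tilde R(x)\,x/x_1\ge(a-b)x/2\ge ax/4 .$$
Now apply (a).

(d) Put $\alpha'=|Q_{k-1}'(0)|$. By (P1) for the head, $\alpha\le\alpha'+1$. If $\alpha'>h$, then (P3) gives $f_{k-1}\le e^{-(\alpha'-h)}\Theta_h$. ∎

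It remains to bound the probability that $f_{k-1}$ is small. The next lemma is an instance of the closure properties of distributions with increasing failure rate average [2, 4]. We include a direct proof.

**Lemma 3.3.** *Assume Gaussian errors, and let $f$ be one of the $f_j$. For $A>0$:*

*(a) if $\mathbb P(f>A)\le\frac12$, then $\mathbb E[f]\le6A$;*

*(b) if $\mathbb P(f>A)>\frac12$, then $\mathbb P(f\le x)\le2\sqrt{x/A}$ for all $x>0$.*

*Proof.* After scaling, $|Y_i|$ has a density $g(x)\propto e^{-x^2/2}\cosh(mx)$ on $[0,\infty)$. Let $\bar F$ be its survival function. The function $(\log g)'(x)=m\tanh(mx)-x$ is concave and vanishes at zero. Let $x_0$ be its maximiser.

On $[0,x_0]$ the density increases, and hence so does $g/\bar F$. On $[x_0,\infty)$ the density is log-concave, so $\bar F(x)/g(x)=\int_0^\infty g(x+u)/g(x)\,du$ decreases. Thus $-\log\bar F$ is convex, and $\bar F(x)\le\bar F(x/J)^J$ for every integer $J\ge1$.

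Let $Y^{(1)},\dots,Y^{(J)}$ be independent copies of $Y$. By the last inequality, the independent variables $Y_i^*=J\min_l|Y_i^{(l)}|$ are stochastically larger than the $|Y_i|$. As a function of $(|Y_i|)_i$, $f=\min_P\|PY\|_H^2$ is non-decreasing in each argument and homogeneous of degree two. In particular, $f(Y^*)\le J^2\min_lf(Y^{(l)})$. Therefore
$$\mathbb P(f>J^2x)\le\mathbb P(f(Y^*)>J^2x)\le\mathbb P(f>x)^J .$$
In case (a), this gives $\mathbb E[f]\le A\sum_{J\ge0}(2J+1)2^{-J}=6A$. In case (b), it gives $\mathbb P(f\le A/J^2)\le1-2^{-1/J}\le1/J$. For $x\le A$, take $J=\lfloor\sqrt{A/x}\rfloor$. For $x>A$ the claim is trivial. ∎

We now choose the iteration number. Put
$$U(c)=\sum_{i\in T}(cz_i\wedge1)\xi_i^2,\qquad D=\sum_{i\in T}z_i\xi_i^2 .$$

**Lemma 3.4.** *Assume Gaussian errors. Let $h\ge1$, and let $A>0$ be an upper bound for $\|\mu\|_T^2$, $\mathbb E\|\xi\|_H^2$ and $\mathbb E[\Theta_h]$. Define the non-random integer*
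$$k=\min\{j\ge0:\ \mathbb P(f_j>A)\le\tfrac12\}.$$
*If $k=0$, then $\|\xi-R_kY\|^2\le7A$. If $k\ge1$, put $f=f_{k-1}$ and $W=U(a)\mathbf 1(U(a)\ge A)$. Then:*

*(a) $\|\xi-R_kY\|^2\le L+16W$ for a random variable $L\geq0$ with $\mathbb E[L]\le48A$;*

*(b) $\mathbb P(f\le x)\le2\sqrt{x/A}$ and $\mathbb P(\alpha>2h+x)\le3e^{-x/3}$ for all $x>0$;*

*(c) $W\le(2\alpha D)\vee(32D^2/f)$, and $W\le128D^2/(b^2f)$ whenever $b\ge4\alpha$.*

*Moreover, $M(a)\le4W$ on $\{W>0\}$.*

*Proof.* Lemma 3.3(a) gives $\mathbb E[f_k]\le6A$. For $k=0$ we have $\|\xi-Y\|^2=\|\mu\|^2\le\mathbb E[f_0]+A\le7A$.

Let $k\ge1$. From $M(a)\le2A+2U(a)$ we get $M(a)\le4A+2W$ always, and $M(a)\le4W$ on $\{W>0\}$. Lemma 3.2(a) then yields (a) with $L=2\|\xi\|_H^2+2f_k+34A$.

The first bound in (b) is Lemma 3.3(b). By Lemma 3.2(d) and Markov's inequality,
$$\mathbb P(\alpha>2h+x)\le\mathbb P(\Theta_h>Ae^{x/3})+\mathbb P(f<Ae^{-2x/3})\le3e^{-x/3}.$$

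For (c), we may assume $W>0$, and we use $W\le aD$. If $a<2\alpha$, then $W\le2\alpha D$. Otherwise Lemma 3.2(b) gives $(W/D)^2f\le a^2f\le32W$. In the same way, $b\ge4\alpha$ implies $(W/D)^2b^2f\le128W$. ∎

The variables $f$ and $\alpha$ depend only on the head. They are thus independent of $D$ and $U(\cdot)$, which depend only on the tail.

### 3.3 Main results

In probability, fixing the number of iterations costs only a constant.

**Proposition 3.5.** *Assume Gaussian errors. For every $t\ge1/(2z_1)$ there is a non-random integer $k$ such that*
$$\mathbb P\big(\ell(\hat\beta^{\rm CG}_k)>u\,(1+\overline C_\lambda)\,\mathcal R(\hat\beta^{\rm GF}_t)\big)\lesssim u^{-1/2},\qquad u\ge1 .$$

*Proof.* Rescale so that $2t=1$, and let $G=9\mathcal R(\hat\beta_t^{\rm GF})$. By Lemma 3.1,
$$\|\mu\|_T^2\le eG,\qquad \mathbb E\|\xi\|_H^2\le G,\qquad \mathbb E[\Theta_1]\le2G,\qquad \mathbb E[D]\le(1+\overline C_\lambda)G .$$
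Apply Lemma 3.4 with $h=1$ and $A=3(1+\overline C_\lambda)G$. The case $k=0$ is immediate. For $k\ge1$, (2.2) gives
$$\ell(\hat\beta_k^{\rm CG})\lesssim\|\nu\|^2+L+\alpha D+D^2/f .$$
The first three terms have expectation $\lesssim A$, so Markov's inequality applies to them. For the last term, independence gives $\mathbb P(D^2/f>uA)\le2\mathbb E[D]/(A\sqrt u)\le2/\sqrt u$. ∎

This tail bound is not integrable. To bound the risk, we show that one small zero of $R_k$ can fit only a limited amount of noise. A second small zero, by Lemma 3.4(c), requires $f$ to be much smaller still.

**Proposition 3.6.** *Assume Gaussian errors and (3.1) with $\kappa\ge3$. Let $\rho\ge1/z_1$, $h\in[\log\kappa,\kappa]$ and $A\ge\kappa G$ satisfy*
$$N_2(\rho)\le G,\qquad \sum_ie^{-\rho z_i}\mu_i^2\le G,\qquad\sum_{z_i<h/\rho}\mu_i^2\le A .$$
*Then there is a non-random integer $k$ with*
$$\mathbb E\|\xi-R_kY\|^2\lesssim A+\frac{\kappa^2G^{3/2}}{h\sqrt A}.$$

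*Proof.* Rescale so that $\rho=h$. Then $h>1$, $\mathbb E\|\xi\|_H^2\le G$ and $\mathbb E[\Theta_h]\le2G$, so Lemma 3.4 applies. We may assume $k\ge1$, and it suffices to bound $\mathbb E[W]$. Since $hz_1\ge1$, we have $v_i\le v_1\le G$ for all $i$. Splitting the tail at $1/h$ gives
$$\mathbb E[D]\le N_2(h)+N_1(h)/h\le2\kappa G/h.\tag{3.3}$$

*Step 1: scales.* Put $G_j=1600\cdot4^jG$. Let $J\ge0$ be the first index with $G_{J+1}>\sum_iv_i$. If $J\ge1$, continuity of $N_2$ lets us choose $c_0<\dots<c_J$ with $N_2(c_j)=G_j$. These numbers exceed $h$. For $c\ge h$ we have
$$N_2(c)\le(c/h)^2G,\qquad N_2(c)\le N_1(c)\le(c/h)\kappa G .$$
Consequently,
$$c_j\ge40\cdot2^jh,\qquad c_j\ge4^jh/\kappa.\tag{3.4}$$

*Step 2: the noise that one small zero can fit.* Define $Z_J=\|\xi\|_T^2$ and, for $0\le j<J$,
$$V_j=\sum_{z_i\le1/c_j}(c_{j+1}z_i\wedge1)^2Y_i^2,\qquad Z_j=U(c_{j+1})+\frac{256\,U(c_{j+1})^2}{V_j}.$$
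These variables depend only on the tail. We always have $W\le Z_J$.

We claim that $W\le Z_j$ if $j<J$ and $b\le c_j/2$. This is clear if $W=0$ or $a\le c_{j+1}$. Otherwise, concavity of $U$ gives $W\le(a/c_{j+1})U(c_{j+1})$. Lemma 3.2(c) with $c=c_j$ gives $(a/c_{j+1})^2V_j\le64M(a)\le256W$. Together these imply $W\le256\,U(c_{j+1})^2/V_j$.

Next we show that
$$\mathbb E[Z_j]\lesssim\kappa^24^jG,\qquad 0\le j\le J.\tag{3.5}$$
For $j=J$ this follows from the choice of $J$. For $j<J$, $V_j$ is a combination of independent non-central $\chi_1^2$ variables. Its weights satisfy
$$0\le w_i\le G\le G_j/2,\qquad \sum_iw_i\ge N_2(c_{j+1})-N_2(c_j)=3G_j .$$
By concavity of the logarithm, for $u\ge0$,
$$\mathbb E[e^{-uV_j}]\le\prod_i(1+2uw_i)^{-1/2}\le(1+uG_j)^{-3}.$$
Hence $\mathbb E[V_j^{-2}]=\int_0^\infty u\,\mathbb E[e^{-uV_j}]\,du\le G_j^{-2}$. Minkowski's inequality and (3.1) give
$$\mathbb E[U(c_{j+1})^4]^{1/4}\lesssim N_1(c_{j+1})\le4\kappa G_j .$$
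Now (3.5) follows from the Cauchy–Schwarz inequality.

*Step 3: summation over the scales.* Let $j$ be the smallest index below $J$ with $b\le c_j/2$, and let $j=J$ if there is none. Then $W\le Z_j$. If $j\ge1$, then $b>c_{j-1}/2$, so either $\alpha>c_{j-1}/8$ or $b\ge4\alpha$. Lemma 3.4(c) therefore gives
$$W\le2\alpha D+\Big(Z_0\wedge\frac{32D^2}{f}\Big)+\sum_{j=1}^J\bigg[Z_j\mathbf 1\Big(\alpha>\frac{c_{j-1}}8\Big)+\Big(Z_j\wedge\frac{512D^2}{c_{j-1}^2f}\Big)\bigg].\tag{3.6}$$
We take expectations, using the independence of head and tail.

First, $\mathbb E[\alpha]\lesssim h$ by Lemma 3.4(b). With (3.3) this gives $\mathbb E[\alpha D]\lesssim\kappa G$.

Second, (3.4) gives $c_{j-1}/8\ge2h+3\cdot2^{j-1}h$. The indicator terms thus contribute at most a constant times
$$\kappa^2G\sum_{j\ge1}4^j\exp(-2^{j-1}h)\lesssim\kappa^2Ge^{-h}\le\kappa G .$$

Third, for constants $Z,B\ge0$, Lemma 3.4(b) yields
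$$\mathbb E[Z\wedge(B/f)]\le\int_0^Z2\sqrt{B/(Au)}\,du=4\sqrt{BZ/A}.$$
We apply this conditionally on the tail. By $\mathbb E[D^2]\le3\,\mathbb E[D]^2$, (3.3) and (3.5), we have $\mathbb E[D\sqrt{Z_j}]\lesssim2^j\kappa^2G^{3/2}/h$. The remaining terms of (3.6) therefore contribute at most a constant times
$$\frac{\kappa^2G^{3/2}}{h\sqrt A}\Big(1+\sum_{j=1}^J\frac{2^j}{c_{j-1}}\Big).$$
By (3.4), the last sum is $\lesssim h^{-1}\sum_{j\ge1}(1\wedge\kappa2^{-j})\lesssim h^{-1}\log\kappa\le1$. ∎

**Theorem 3.7.** *Assume Gaussian errors. Let $\kappa\ge3$ satisfy (3.1), for instance $\kappa=3\vee(1+\overline C_\lambda)$. Then, for every design, signal and penalty,*
$$\min_{k\in\{0,\dots,\tilde p\}}\mathcal R(\hat\beta^{\rm CG}_k)\ \lesssim\ \min\Big\{\frac{\kappa^{4/3}}{(\log\kappa)^{2/3}}\,\mathcal O^{\rm GF},\ \kappa\,\mathcal O^{\rm RR}\Big\}.$$

**Remark 3.8.** The constant $\overline C_\lambda$ is bounded for summable polynomial and for geometric eigenvalue decay [10, Section 3.3]. For such spectra and every signal, some fixed number of PLS components thus matches the GF oracle up to a constant. No interpolation between iterates is needed.

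*Proof of Theorem 3.7.* Fix $t\ge1/(2z_1)$, put $\rho=2t$, and take $G$ from Lemma 3.1(b). By (2.2), $\mathcal R(\hat\beta_k^{\rm CG})\le2\,\mathbb E\|\xi-R_kY\|^2+2G$. We use below that $\log\kappa\le\sqrt\kappa$.

For GF, choose $h=\log\kappa$ and $A=\kappa^{4/3}h^{-2/3}G$. Then $\sum_{z_i<h/\rho}\mu_i^2\le e^hG=\kappa G\le A$. Both terms in Proposition 3.6 equal $A$.

For RR, choose $h=\sqrt\kappa$ and $A=2\kappa G$. Then $\sum_{z_i<h/\rho}\mu_i^2\le(1+h/2)^2G\le A$. Both terms in Proposition 3.6 are of order $\kappa G$.

Taking the infimum over $t$ completes the proof. ∎

## 4 Lower bounds

In this section $\lambda=0$, $p=n$ and $X=\sqrt n\operatorname{diag}(\sqrt{s_i})$. In the proofs we normalise $\sigma^2=n$. Then $\xi=\varepsilon/\sqrt n$, $v_i=1$ and $\nu=0$, and any $\mu$ can be realised by a choice of $\beta_0$. Positive penalties are treated in Remark 4.4.

### 4.1 Rademacher errors

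**Theorem 4.1.** *Let the $\varepsilon_i$ be independent and uniform on $\{-\sigma,\sigma\}$. For all integers $n\ge12$ and $1\le m\le n/2-1$ there are $X$ and $\beta_0$ with $\frac1n\|X\beta_0\|^2\le2\sigma^2$ and $\overline C_0\le3$ such that*
$$\mathcal O^{\rm GF}\vee\mathcal O^{\rm RR}\le\frac{(m+2)\sigma^2}{n},\qquad \sup_{t\in[0,\tilde p]}\mathbb P\Big(\ell(\hat\beta_t^{\rm CG})\le\frac{\sigma^2}{10}\Big)\le\frac{\log_2n}{\sqrt m}.$$

For large $n$ and $m=\lceil4\log_2^2n\rceil$, this gives $\mathcal O^{\rm CG}\ge\sigma^2/20$, and both ratios of oracle risks are $\gtrsim n/\log^2n$. At $\lambda=0$ they can never exceed $9n$, because $\mathcal O^{\rm CG}\le\sigma^2$ and Lemma 3.1(b) gives $\mathcal O^{\rm GF}\wedge\mathcal O^{\rm RR}\ge\sigma^2/(9n)$. For $m=\lceil\log^3n\rceil$, any fixed iterate fails with probability tending to one.

*Proof.* Partition $\{1,\dots,n\}$ into consecutive groups. The first $m+1$ groups are singletons. The others are the non-empty intersections of $\{m+2,\dots,n\}$ with the intervals $(n2^{-j-1},n2^{-j}]$, $j\ge0$. There are $J\le\log_2n$ of these. The last group has at least $n/2$ elements, and a group with smallest element $i$ has at most $i$ elements.

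For small $q,\eta>0$, let $s_i=q^l$ on the $l$-th group, and set
$$\mu_1=\dots=\mu_m=1+\eta,\qquad\mu_{m+1}=\sqrt n,\qquad\mu_i=0\quad(i>m+1).$$
Then $\|\mu\|^2\le2n$, and all $Y_i$ are non-zero. For $q\le1/n$, (2.4) gives $\overline C_0\le\max_{i\ge2}(i+nq)/(i-1)\le3$.

Take $t=q^{-m-3/2}$ and let $q\downarrow0$. The GF and RR filters tend to zero on the first $m+1$ groups and to one on the others. Both risks therefore tend to $m+1$, uniformly in $\eta\le1$.

Now fix $\xi\in\{-1,1\}^n$, and let $Y^0$ be the data vector at $\eta=0$. Call a group *active* if $Y^0$ does not vanish on it. There are $B+1+J$ active groups, where $B=\#\{i\le m:\xi_i=1\}$. Let $w_1>w_2>\dots$ be their eigenvalues.

For $k\le B+1+J$, the fit $(1-R_k)Y$ is the orthogonal projection of $Y$ onto the span of $P_1Y,\dots,P_kY$, where
$$P_j(x)=\frac{x}{w_j}\prod_{l<j}\Big(1-\frac x{w_l}\Big).$$
Let first $\eta\downarrow0$ and then $q\downarrow0$. Then $P_jY$ tends to the restriction of $Y^0$ to the $j$-th active group. These limits are non-zero and orthogonal, so the fit tends to the restriction of $Y^0$ to the first $k$ active groups. For $k>B+1+J$ the fit tends to $Y^0$, since $\|R_kY\|$ decreases in $k$.

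In this limit, the loss is large for both early and late $t$.

* For $t\le B+\frac12$, coordinate $m+1$ contributes at least $(\sqrt n-1)^2/4\ge n/8$.
* For $t\ge B+J+\frac12$, the last group contributes at least $\frac14\cdot\frac n2=n/8$.

There are finitely many $\xi$ and $k$, and the path is piecewise linear, so the convergence is uniform in $\xi$ and $t$. For suitable $q$ and $\eta$, a loss of at most $n/10$ thus forces $t-J-\frac12<B<t-\frac12$. This interval contains at most $J$ integers. The variable $B\sim\operatorname{Bin}(m,\frac12)$ takes each value with probability at most $m^{-1/2}$. ∎

### 4.2 Gaussian errors

Take integers $d$ and $K\ge2d+1$, and real numbers $0<\theta\le1/d$ and $s_1>2$. Put $\Lambda=(2es_1)^d$ and $m=dK^2$. Consider the following problem with $n=d+2+m$.

| Indices | Eigenvalues | $\mu_i$ |
|---|---|---|
| $1$ | $s_1$ | $0$ |
| $2,\dots,d+1$ | $u_j=1+j/d$, for $j=d,\dots,1$ | $2\Lambda$ |
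| $d+2$ | $\theta$ | $0$ |
| the set $I$ of the remaining $m$ indices | $\theta/K$ | $0$ |

Put $P(x)=\prod_{j\le d}(1-x/u_j)$ and $A=P(s_1)^2$.

The first $d$ iterations are needed for the signal, and they amplify the noise $\xi_1$ by about $\sqrt A$. Iteration $d+1$ normally removes this error. If $\xi_1$ is small, it fits the noise on $I$ instead. The eigenvalue $\theta$ serves only to keep (2.4) small.

**Lemma 4.2.** *Assume Gaussian errors. There is a numerical constant $C_0$ such that, if $d\ge C_0$ and $A\ge C_0d^2(1+K\theta)$, then*
$$\overline C_0\le2K,\qquad\mathcal O^{\rm CG}\gtrsim A\wedge\frac{d^{3/2}K^2\theta}{s_1\sqrt A}.$$

*Proof.* For $2\le i\le d+1$, the numerator in (2.4) is at most $2d+1+K\le2K$, and the denominator is at least one. For $i=d+2$, the ratio is at most $(1+dK)/(d+1)\le K$. For $i=d+3$, it is at most $dK\theta/(d\theta)=K$.

*The case $t\le d+\frac12$.* Here $H=\{1,\dots,d+1\}$, the signal vanishes on $T$, and $\mathbb E[D]\le2dK\theta$. By Markov's inequality, for large $C_0$ the event
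$$\Omega_1=\{|\xi_1|\ge1,\ \|\xi\|_H^2\le d^2,\ D\le20dK\theta\}$$
has probability at least $1/5$. On $\Omega_1$ we have $|Y_1|\ge1$, and $|Y_i|\ge2\Lambda-d\ge\Lambda$ for $2\le i\le d+1$.

Let $R$ be any polynomial of degree at most $d$ with $R(0)=1$. Lagrange interpolation of $R-P$ at $0,u_1,\dots,u_d$ gives
$$|R(s_1)-P(s_1)|\le\max_j|R(u_j)|\sum_{j=1}^d\frac{s_1^d\,d^{d-1}}{(j-1)!\,(d-j)!}\le\Lambda\max_j|R(u_j)| .$$
Hence $\|RY\|_H\ge\sqrt A/2$ on $\Omega_1$. In particular, $f_d\ge A/4$.

Apply Lemma 3.2 with $k=d+1=\tilde p_H$. Then $Q_k$ vanishes on the head, $\alpha\in[d/2,d+1]$ and $M(a)\le aD$. If $a\ge2\alpha$, part (b) would give $a\le32D/A<1$ on $\Omega_1$, a contradiction. So $a<2(d+1)$, and part (a) gives
$$\|R_{d+1}Y\|_H^2\le2aD\le160d^2K\theta\le160A/C_0 .$$
For all $t\le d+\frac12$, the triangle inequality now shows that, on $\Omega_1$,
$$\|\xi-R_tY\|\ge\Big(\frac14-\sqrt{160/C_0}-\sqrt{1/C_0}\Big)\sqrt A\ge\frac{\sqrt A}5 .$$
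Thus $\mathcal R(\hat\beta_t^{\rm CG})\gtrsim A$.

*The case $t\ge d+\frac12$.* The event
$$\Omega_2=\Big\{|\xi_1|\le\frac{\sqrt d\,\theta}{10s_1\sqrt A},\ |\xi_{d+2}|\le1,\ \|\xi\|_I^2\ge\frac m2\Big\}$$
has probability $\gtrsim\sqrt d\,\theta/(s_1\sqrt A)$. Compare $R_d$ with $P$, and $R_{d+1}$ with $(1-Kx/\theta)P(x)$. Since $0\le P\le1$ on $[0,1]$, we obtain on $\Omega_2$, for large $C_0$,
$$\|R_dY\|^2\le2+\|\xi\|_I^2,\qquad\|R_{d+1}Y\|^2\le\frac{As_1^2K^2}{\theta^2}\xi_1^2+K^2\le\frac m{100}+\frac md\le\frac{\|\xi\|_I^2}{36}.$$
The norms $\|R_kY\|$ decrease in $k$. For every $t\ge d+\frac12$ it follows that
$$\|R_tY\|\le\tfrac12\big(\|R_dY\|+\|R_{d+1}Y\|\big)\le\tfrac23\|\xi\|_I .$$
The loss on $\Omega_2$ is therefore at least $\|\xi\|_I^2/9\ge m/18$. Multiplying by $\mathbb P(\Omega_2)$ finishes the proof. ∎

**Theorem 4.3.** *Let $\Psi^{\rm GF}(K)$ and $\Psi^{\rm RR}(K)$ be the suprema of $\mathcal O^{\rm CG}/\mathcal O^{\rm GF}$ and $\mathcal O^{\rm CG}/\mathcal O^{\rm RR}$ over all problems with Gaussian errors and $\overline C_\lambda\le K$. Then, as $K\to\infty$,*
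$$\Psi^{\rm GF}(K)\asymp\frac{K^{4/3}}{(\log K)^{2/3}},\qquad K^{1-o(1)}\le\Psi^{\rm RR}(K)\lesssim K .$$

*Proof.* The upper bounds are Theorem 3.7 with $\kappa=K+1$. For the lower bounds, it suffices to give examples with $\overline C_0\le2K$ for all large integers $K$.

For GF, take $d=\lceil\log K\rceil$ and $\theta=1/d$. Since $P(2)=0$ and $P(8)^2\ge9^d\ge K^2$, we can choose $s_1\in(2,8]$ with $A=d^{1/3}K^{4/3}$. Lemma 4.2 applies for large $K$. Its two terms are of the same order, so $\mathcal O^{\rm CG}\gtrsim d^{1/3}K^{4/3}$. On the other hand, $\Lambda\le(16e)^d\le e^{4d}$. At time $t=4d$,
$$\mathcal R(\hat\beta^{\rm GF}_t)\le4d\Lambda^2e^{-2t}+(d+2)+m(t\theta/K)^2\le23d .$$
The ratio of the oracle risks is thus $\gtrsim K^{4/3}d^{-2/3}$.

For RR, fix $d\ge C_0$, and take $\theta=K^{-1/2}$ and $s_1=K^{1/(2d)}$. Then $A$ and $\Lambda^2$ are of order $K$, with constants depending on $d$. For large $K$, Lemma 4.2 gives $\mathcal O^{\rm CG}\ge c_dK^{1-1/(2d)}$ with $c_d>0$. At $t=\sqrt K$,
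$$\mathcal R(\hat\beta^{\rm RR}_{1/t})\le4d\Lambda^2/K+2d+2,$$
which is bounded in $K$. Since $d$ can be taken arbitrarily large, the claim follows. ∎

**Remark 4.4.** (i) The examples extend to any prescribed penalty $\lambda>0$. In a fixed example, as $\lambda\downarrow0$, the constant $\overline C_\lambda$, the linear risks at a fixed time and the CG iterates all converge, and $\nu\to0$. By Fatou's lemma and compactness of $[0,\tilde p]$, the bounds on the risk ratios persist for small $\lambda$, with slightly altered constants. Replacing $(X,\beta_0,\lambda)$ by $(cX,\beta_0/c,c^2\lambda)$ changes neither these ratios nor (2.4).

(ii) For $c\ge1/z_1$, the Cauchy–Schwarz inequality gives $N_1(c)^2\le rv_1N_2(c)\le rN_2(c)^2$. So $\kappa=3\vee\sqrt r$ is always admissible in Theorem 3.7. The GF example above has rank $r\asymp K^2\log K$. Under Gaussian errors, the worst value of $\mathcal O^{\rm CG}/\mathcal O^{\rm GF}$ at rank $r$ is therefore $r^{2/3}$, up to logarithmic factors.

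## 5 Conclusion

The random time change in the comparison theorem of [10] cannot be removed for free. With errors that are merely centred and homoscedastic, a fixed number of iterations can lose almost the largest possible factor $n$, even when $\overline C_\lambda$ is bounded. With Gaussian errors, the loss is confined to rare events. The factor $K$ against gradient flow then becomes $K^{4/3}(\log K)^{-2/3}$, while the comparison with ridge regression remains valid up to a constant.

Our results concern the in-sample risk. For ridge regression, a gap of $K^{o(1)}$ remains between the two bounds. The upper bounds use the independence of the spectral coordinates of the noise. Whether they extend to independent errors with bounded densities, under an arbitrary design, is open.
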